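# Mistake Bounds for Local Binary Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online completion of an $m\times n$ binary matrix, $m\ge n$, by *local* learners. These keep a separate state for each row and each column, and on each trial they may use only the two states that meet at the queried entry. We give a deterministic Perceptron-like local algorithm which, at margin $\gamma$, makes $O\big(\frac{m}{\gamma^2}\frac{\log 2m}{\log(2m/n)}\big)$ mistakes. For $1/\gamma^2\le n^{0.99}$ no local learner improves on this order, even with randomization and unlimited memory. So for square matrices the logarithm in the bound of Herbster, Pasteris and Pontil [1], which unrestricted learners can avoid, is the price of locality. For tall matrices we also find the leading constant. If $m=n^{1+\epsilon}$, $1/\epsilon$ is not an integer, and $1/\gamma^2=n^{o(1)}$ is an integer, then the best randomized local learner makes $\lceil 1/\epsilon\rceil+o(1)$ times as many mistakes as a learner that is given the best kernel in advance.

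## 1 Introduction

In online binary matrix completion, nature names an entry $(i_t,j_t)$ of an $m\times n$ matrix, the learner predicts its sign, and nature reveals the label $y_t$. We add one rule to this game. Each row and each column has its own memory, and on trial $t$ the learner may read and write only the memories of row $i_t$ and column $j_t$. How many mistakes does this rule cost?

The question comes from a comparison made in [1]. Regard the rows as tasks and the columns as objects. Given a kernel on the objects under which every task has margin $\gamma$, one Perceptron per task makes at most $m/\gamma^2$ mistakes in total [2]. The algorithm of [1] makes $O((m+n)\log(m+n)/\gamma^2)$ mistakes without the kernel. However, the Perceptrons obey our rule, whereas that algorithm recomputes an $(m+n)\times(m+n)$ matrix exponential after every mistake. It is not evident that a kernel can be learned at this rate when information moves only along the queried entries, in an order chosen by an adversary.

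We show that it can, and we determine the cost. For $m\ge n$ and $1/\gamma^2\le n^{0.99}$, locality multiplies the optimal number of mistakes by a factor of order
$$\Lambda:=\frac{\log(2m)}{\log(2m/n)} .$$
When $m$ is polynomially larger than $n$, this factor becomes a staircase. For fixed integers $K$ and $1/\gamma^2$, and $n^{1+1/K}\ll m\ll n^{1+1/(K-1)}$, the best randomized local learner pays the known-kernel cost of a task $K+o(1)$ times per task.

Without the locality rule, the optimal order is $(m+n)/\gamma^2$. Liu, Moridomi, Hatano and Takimoto [3] removed the logarithm from [1] with the log-determinant regularizer, which Christiano [4] had used for online max-cut. Related guarantees appear in [5, 6], and [7] reduces the cost of the matrix exponential by sketching. All of these methods work with a global state. Local updates are common in practice, as stochastic gradient descent on a factorization [8], and they are needed when rows and columns are separate machines [9]. Their analysis in [10] assumes randomly sampled entries. Communication constraints have also been studied for agents that compete with one common predictor [11, 12]. We know of no earlier determination of the local mistake bound for matrix completion.

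Our algorithm stores a short stack of vectors for each row and column. Its analysis combines Novikoff's argument [2] with a summation by parts along the stack, in the manner of energy estimates for hyperbolic equations [13]. The design was suggested by the multivariate Golden–Thompson inequality [14], which compares the exponential of a sum with ordered products. The closest algorithmic work is that of Buzaglo, Garber, Hazan and Shamir [15], who use an ordered product with a random step size for online PCA against an oblivious adversary. Both [14] and [15] rely on complex analysis. Our proof is elementary and uses neither result. The lower bounds use gossip without duplicate transmissions [16].

Section 2 defines the model, and Section 3 gives the algorithm and its mistake bound. Section 4 compares it with a Perceptron that knows the kernel. Section 5 gives the lower bounds. Two lemmas and the remaining proofs are in the appendix.

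## 2 Preliminaries

We write $\mathbb N_m=\{1,\dots,m\}$ and $(x)_+=\max(x,0)$. Vectors are row vectors, $|\cdot|$ is the Euclidean norm, and $e_j$ is the $j$-th basis vector. A matrix $V$ has rows $V_i$ and Frobenius norm $\|V\|_F$. Logarithms are natural unless a base is shown. We assume $m\ge n$ whenever $\Lambda$ or a lower bound is involved, since the model is symmetric in rows and columns.

The max-norm $\|V\|_{\max}$ is the least $B\ge0$ such that $V=B\,PQ^\top$ for some matrices $P,Q$ whose rows have norm at most one. For an example sequence $((i_t,j_t),y_t)_{t\le T}$ with $y_t\in\{-1,1\}$, the hinge loss of $V$ is
$$L_\gamma(V):=\sum_{t=1}^T\big(1-y_tV_{i_tj_t}/\gamma\big)_+ .$$
The sequence *has margin* $\gamma$ if $L_\gamma(V)=0$ for some $V$ with $\|V\|_{\max}\le1$. This is the case of no margin violations in [1]. It includes every sequence of entries of a sign matrix whose margin complexity [17] is at most $1/\gamma$.

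**Definition 2.1.** *A local learner has one state for each row and one for each column. An initial state may depend on its index, on the parameters of the problem, and on a random seed common to all. The prediction on trial $t$ is a function of the states of row $i_t$ and column $j_t$. These two states are then replaced by functions of the two old states and $y_t$. No other state changes.*

States may be arbitrarily large, and the functions need not be efficiently computable. For $1\le\ell\le n$, let $\mathcal M(m,n,\ell)$ be the minimax expected number of mistakes of local learners on sequences that are fixed in advance and have margin $1/\sqrt\ell$. For unrestricted learners the corresponding quantity is $\Theta(m\ell)$ [1, 3].

## 3 Algorithm and Analysis

In Algorithm 1, each column starts with the single feature vector $q_0=e_j$. A row accumulates these features in $p_1$, a column accumulates the vectors $p_1$ in $q_1$, a row accumulates the vectors $q_1$ in $p_2$, and so on. Each level also receives a correction from the level above. At the top, $w$ is an ordinary Perceptron on the features $q_K$.

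---

**Algorithm 1** Predicting a binary matrix locally.

**Parameters:** Margin $0<\gamma\le1$, integer depth $K\ge1$, ratio $\lambda\ge2$ and accuracy $0<\delta\le\frac14$. Put $\mu=8\lambda/\delta$, $\beta=1+3\delta$ and $\eta=\gamma/(1+5\delta)$.

**Initialization:** Each row holds $p_1,\dots,p_K,w\in\mathbb R^n$ and each column holds $q_1,\dots,q_K\in\mathbb R^n$. All of these vectors are zero.

**For** $t=1,\dots,T$

- Read the vectors of row $i_t$ and column $j_t$. Put $q_0=e_{j_t}$ and $p_{K+1}=q_{K+1}=0$.
- Compute the score
$$s_t=\frac\delta3\Big[\langle p_1,q_0\rangle+\sum_{k=1}^K(\lambda^k-\lambda^{k-1})\langle p_k,q_k\rangle+\lambda^K\langle w,q_K\rangle\Big].$$
- *Deterministic rule:* predict $1$ if $s_t\ge0$, and $-1$ otherwise. *Randomized rule:* predict $1$ with probability $\frac12+s_t/\gamma$, clipped to $[0,1]$.
- Receive $y_t$. Set $a_t=\eta y_t$ if $y_ts_t<\gamma/2$, and $a_t=0$ otherwise.
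- Update simultaneously, for $k\in\mathbb N_K$,
$$\begin{aligned}
p_k&\leftarrow p_k+a_t(q_{k-1}-q_k)-\delta a_t^2(p_k-p_{k+1}),\\
q_k&\leftarrow q_k+\mu^{-1}\big[a_t(p_k-p_{k+1})-\beta a_t^2(q_k-q_{k+1})\big],\\
w&\leftarrow w+a_tq_K .
\end{aligned}\tag{1}$$

---

**Theorem 3.1.** *For any sequence and any $V$ with $\|V\|_{\max}\le1$, let*
$$\overline M:=\frac{1+5\delta}{\gamma^2}\Big[K\Big(m+\frac{8\lambda n}{\delta}\Big)+\frac{3\|V\|_F^2}{\delta\lambda^K}\Big]+2L_\gamma(V).\tag{2}$$
*Algorithm 1 makes at most $\overline M$ mistakes with the deterministic rule, and at most $\overline M/2$ in expectation with the randomized rule.*

The theorem follows from an inequality that holds however the steps $a_t$ are chosen.

**Proposition 3.2.** *Run the update (1) with arbitrary steps $a_t\in[-1,1]$. If $\|V\|_{\max}\le B$, then*
$$2\sum_ta_t(V_{i_tj_t}-s_t)\le BK(m+\mu n)+\frac{3\|V\|_F^2}{\delta\lambda^K}+\big(B(1+4\delta)+\delta\big)\sum_ta_t^2 .$$

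*Proof.* Write $V=B\,PQ^\top$ with rows of norm at most one, and put $\nu=\delta\lambda^K/3$. Using superscripts for the owner of a vector, define
$$\begin{aligned}
D&=B\sum_{k=1}^K\Big[\sum_i|p^i_kQ-P_i|^2+\mu\sum_j|q^j_kQ-Q_j|^2\Big],\\
\Phi&=\frac\delta3\sum_{k=1}^K\Big[\lambda^{k-1}\sum_i|p^i_k|^2+\mu\lambda^k\sum_j|q^j_k|^2\Big],\\
\Psi&=\nu\sum_i|w^i-V_i/\nu|^2 .
\end{aligned}$$
Consider a trial with entry $(i,j)$, score $s$ and step $a$. Only the terms of row $i$ and column $j$ change. We write $\Delta$ for the change during the trial. The vectors on the right sides below are those before the update.

The increments of $p_k$ and $q_k$ in (1) are linear in the differences of consecutive levels. Hence $u_k=p_kQ-P_i$ and $v_k=q_kQ-Q_j$ obey the same update, with boundary values $v_0=0$, $u_{K+1}=-P_i$ and $v_{K+1}=-Q_j$. Lemma A.1 in the appendix, with $\rho=1$, gives
$$\Delta D\le 2a\big(\langle V_i,q_K\rangle-V_{ij}\big)+B(1+4\delta)a^2 ,$$
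where we used $B\langle P_i,v_K\rangle=\langle V_i,q_K\rangle-V_{ij}$.

Next apply the same lemma to $u_k=p_k$ and $v_k=q_k$, with $\rho=\lambda$. Since $\lambda\ge2$, we have $(1+2\delta)(|q_0-q_1|^2-\lambda|q_1|^2)\le2(1+2\delta)\le3$. Therefore
$$\Delta\Phi\le2a\big(s-\nu\langle w,q_K\rangle\big)+a^2\big(\delta-\nu|q_K|^2\big).$$
Finally, expanding the square gives
$$\Delta\Psi=2a\langle\nu w-V_i,q_K\rangle+a^2\nu|q_K|^2 .$$
When we add the three displays, all terms that show $q_K$ cancel:
$$\Delta(D+\Phi+\Psi)\le2a(s-V_{ij})+\big(B(1+4\delta)+\delta\big)a^2 .$$
The sum $D+\Phi+\Psi$ is nonnegative, and initially it is at most $BK(m+\mu n)+\|V\|_F^2/\nu$. Summing over the trials proves the claim. $\square$

*Proof of Theorem 3.1.* Let $h_t$ be the $t$-th term of $L_\gamma(V)$, so that $y_tV_{i_tj_t}\ge\gamma(1-h_t)$. Let $g_t=(1-2y_ts_t/\gamma)_+$. If $a_t=0$ then $g_t=0$. Otherwise $(1+5\delta)a_t^2=\eta\gamma$, and
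$$2a_t(V_{i_tj_t}-s_t)-(1+5\delta)a_t^2\ge\eta\gamma(g_t-2h_t).$$
Proposition 3.2 with $B=1$ now gives $\sum_tg_t\le\overline M$. The deterministic rule errs only when $g_t\ge1$, and the randomized rule errs with probability at most $g_t/2$. $\square$

**Corollary 3.3.** *With $\delta=\frac14$, $\lambda=2m/n$ and $K=\lfloor\Lambda\rfloor$, the deterministic rule makes at most $174\,\Lambda m/\gamma^2+2L_\gamma(V)$ mistakes, for every $V$ with $\|V\|_{\max}\le1$.*

*Proof.* Since $\Lambda=1+\log_\lambda n$, we have $\lambda^K\ge n$. Also $\|V\|_F^2\le mn$. So the bracket in (2) is at most $65Km+12m\le77\Lambda m$. $\square$

In [1] an unknown margin is handled by doubling. That requires a global count of mistakes, which a local learner does not have. We can instead add up the scores obtained at several learning rates.

**Corollary 3.4.** *There is a deterministic local learner that makes at most $O(\Lambda m/\gamma^2)+2L_\gamma(V)$ mistakes, simultaneously for all $\gamma\in[n^{-1/2},1]$ and all $V$ with $\|V\|_{\max}\le1$.*

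The proof is in the appendix.

If $V$ agrees in sign with the labels, then $L_\gamma(V)$ is at most the number of trials with a margin violation. Thus Corollary 3.3 is never worse than [1, Theorem 3.1] by more than a constant factor. For $m\ge n^{1+\epsilon}$ with fixed $\epsilon>0$, it matches the optimal order obtained in [3]. A trial of Algorithm 1 takes $O(Kn)$ arithmetic operations, whereas an update in [1] needs an eigendecomposition and an update in [3] needs a convex program over semidefinite matrices.

## 4 Comparison to a Perceptron That Knows the Kernel

Suppose that $V=PQ^\top$ witnesses margin $\gamma=1/\sqrt\ell$, where $\ell$ is an integer, and that the learner is given the kernel $QQ^\top$. The optimal expected number of mistakes per task is then $\ell/2$ in the worst case. Random labels on $\ell$ orthonormal objects force this many. Conversely, use the score $s=\langle w,Q_j\rangle$ with the randomized rule, and add $\gamma yQ_j$ to $w$ whenever $ys<\gamma/2$. Each update lowers $|w-P_i|^2$ by at least $\gamma^2(1-2ys/\gamma)$, so the error probabilities sum to at most $\ell/2$.

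The benchmark for $m$ tasks is therefore $m\ell/2$. Taking $\lambda=n^{1/K}/\delta^2$ in Theorem 3.1 gives the following comparison.

**Corollary 4.1.** *For every $K\ge1$ and $0<\delta\le\frac14$, there is a local learner whose expected number of mistakes on sequences with margin $1/\sqrt\ell$ is at most*
$$(1+5\delta)\,\frac{K\ell}{2}\Big[(1+3\delta)m+8\delta^{-3}n^{1+1/K}\Big].$$

Here the parameters do not depend on $m$, and every row starts from zero. New tasks may thus arrive indefinitely, as suggested at the end of [1]. Apart from a one-time charge of order $K\ell n^{1+1/K}$, the average task costs about $K$ times the benchmark. Although $K$ enters as the depth of one particular algorithm, it is the exact factor for all local learners.

**Theorem 4.2.** *Fix an integer $K\ge1$. Let $n\to\infty$, and let the integers $m$ and $\ell$ satisfy*
$$n^{1+1/K}=o(m)\qquad\text{and}\qquad(m\ell/n)^{K-1}=o(n/\ell).$$
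*Then*
$$\mathcal M(m,n,\ell)=(K+o(1))\,\frac{m\ell}{2}.$$
*In particular, this holds with $K=\lceil1/\epsilon\rceil$ if $m=n^{1+\epsilon+o(1)}$, $\ell=n^{o(1)}$, and $\epsilon>0$ is fixed with $1/\epsilon$ not an integer.*

The upper bound follows from Corollary 4.1 by letting first $n\to\infty$ and then $\delta\to0$. The lower bound is proved in the next section.

## 5 Gossip and Optimality

We order the queries so that a row and a column that meet have no source of information in common. We work with *agents*, each of which stands for a set of rows or a set of columns. Distinct agents stand for disjoint sets.

**Definition 5.1.** *A schedule is a sequence of meetings, each between a row agent and a column agent. Every agent $z$ carries a set $I(z)$, initially $\{z\}$. When two agents meet, both of their sets are replaced by the union. The schedule is duplicate-free if the two sets are disjoint just before every meeting.*

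**Lemma 5.2.** *Let $m'\ge n'\ge1$ and $K\ge1$ be integers, and let $r=\lfloor m'/n'\rfloor$. There is a duplicate-free schedule on $m'$ row agents and $n'$ column agents of length*
$$N_K(m',n'):=Kr(r+1)^{K-1}\Big\lfloor\frac{n'}{(r+1)^{K-1}}\Big\rfloor .$$

*Proof.* We take $\lfloor n'/(r+1)^{K-1}\rfloor$ disjoint copies of the following variant of hypercube gossip. At each address $x\in\mathbb Z_{r+1}^{K-1}$, place one column agent and $r$ row agents $(x,c)$, $c\in\mathbb N_r$. In round $0$, agent $(x,c)$ meets the column agent at $x$. In round $k\in\mathbb N_{K-1}$, it meets the column agent at $x+ce_k$.

Each round is a union of disjoint stars. It suffices to check that the $r+1$ agents of a star start the round with pairwise disjoint sets. In round $0$ the sets are singletons. At the start of round $k\ge1$, the set of an agent at $x$ contains only agents whose address has $k$-th coordinate $x_k$, because no earlier meeting crosses that coordinate. The agents of a star in round $k$ have distinct $k$-th coordinates. $\square$

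**Lemma 5.3.** *Fix a duplicate-free schedule and the seed of a local learner. Give each agent $z$ an independent uniform vector $\sigma_z\in\{-1,1\}^b$. Suppose that when $z$ and $z'$ meet, nature presents a list of examples in their rows and columns that is determined by the coordinatewise product $f=\sigma_z\sigma_{z'}$. Then $f$ is uniform and independent of the joint state of these rows and columns just before the meeting.*

*Proof.* By induction on the meetings, the state of agent $z$ is a function of $(\sigma_x)_{x\in I(z)}$ that is unchanged when all these vectors are multiplied by a common sign vector. Just before $z$ meets $z'$, multiply every $\sigma_x$ with $x\in I(z)$ by a fixed sign vector $\theta$. This preserves the joint law of the $\sigma$'s. It preserves the states of both agents, since $I(z)\cap I(z')=\emptyset$. It replaces $f$ by $\theta f$. As $\theta$ is arbitrary, $f$ is uniform given the states. $\square$

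**Proposition 5.4.** *For all integers $K\ge1$ and $1\le\ell\le n\le m$,*
$$\mathcal M(m,n,\ell)\ge\frac\ell2\,N_K\big(m,\lfloor n/\ell\rfloor\big).$$
*The hard sequences consist of distinct entries of a sign matrix $U$ with $\|U\|_{\max}\le\sqrt\ell$.*

*Proof.* Let each row be an agent, and let each column agent $z$ consist of $\ell$ columns $(z,c)$, $c\in\mathbb N_\ell$. Take $b=\ell$ in Lemma 5.3 and put $U_{i,(z,c)}=\sigma_i(c)\sigma_z(c)$. Fill any leftover columns with copies of the first column. The vectors $P_i=\sigma_i/\sqrt\ell$ and $Q_{(z,c)}=\sigma_z(c)e_c$ show that $\|U\|_{\max}\le\sqrt\ell$.

At each meeting, present the $\ell$ entries that the two agents share. Their labels are the coordinates of $f$. By Lemma 5.3, every prediction is wrong with probability $\frac12$. $\square$

*Proof of the lower bound in Theorem 4.2.* Put $n'=\lfloor n/\ell\rfloor$ and $r=\lfloor m/n'\rfloor$. The first hypothesis gives $r\to\infty$, so $rn'=(1-o(1))m$. Since $r+1\le4m\ell/n$, the second gives $(r+1)^{K-1}=o(n')$. Hence $N_K(m,n')=(1-o(1))Km$, and Proposition 5.4 applies. $\square$

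For example, if $m=n$ is a power of two, rank-one sign matrices force $\frac n2(1+\log_2n)$ expected mistakes on every local learner. An unrestricted learner makes at most $2n-1$ mistakes on them.

For nearly square matrices and large $\ell$, Proposition 5.4 loses a factor of up to $\log\ell$. Grouping the rows as well as the columns removes this loss.

**Theorem 5.5.** *There is an absolute constant $c>0$ such that, for all $1\le\ell\le n\le m$,*
$$c\,m\ell\,\frac{\log(2m/\ell)}{\log(2m/n)}\;\le\;\mathcal M(m,n,\ell)\;\le\;87\,m\ell\,\frac{\log(2m)}{\log(2m/n)} .$$
*In particular, $\mathcal M(m,n,\ell)=\Theta(\Lambda m\ell)$ whenever $\ell\le m^{0.99}$.*

The proof is in the appendix. The hard sequences used there have a margin on the presented entries only, unlike those of Proposition 5.4.

Local bounds also imply a known result in coding theory. Let $m=n$, and let $\mathcal E_1,\dots,\mathcal E_k$ be matchings of rows to columns, each of size at least $\alpha n$. Suppose that for every $\theta\in\{-1,1\}^k$ there is an $x\in\{-1,1\}^n$ such that $\theta_rx_ix_j$ has average at least $\gamma$ over $(i,j)\in\mathcal E_r$, for each $r$. This is the matching form of a two-query locally decodable code [18].

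Present the matchings in order, with steps $\eta\theta_r$ and the parameters of Corollary 3.3. By locality, the scores on $\mathcal E_r$ do not depend on $\theta_r$. So $\sum_ta_ts_t$ has mean zero for uniform $\theta$. Proposition 3.2 with $V=xx^\top$ then gives $\eta\gamma\cdot k\alpha n\le77\Lambda n$, that is, $k=O(\log(2n)/(\alpha\gamma^2))$. This is the exponential lower bound on code length due to Kerenidis and de Wolf [19].

## 6 Conclusion

A kernel shared by many tasks can be learned through purely local updates, against any order of queries. Locality costs a factor of order $\log(2m)/\log(2m/n)$. For tall matrices, under the hypotheses of Theorem 4.2, the cost relative to knowing the kernel is asymptotically an integer, namely the depth that Algorithm 1 needs.

Two gaps remain. First, the bounds of Theorem 5.5 differ by more than a constant when $\ell=m^{1-o(1)}$, a range in which $m\ell$ is already close to the number of entries. Second, Theorem 4.2 concerns randomized learners. For deterministic ones, our results give the leading constant only within a factor of two. We have also made no attempt to reduce the $O(Kn)$ numbers stored per row and column.

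## A Appendix

The first lemma is the energy estimate used in Proposition 3.2.

**Lemma A.1.** *Let $|a|\le1$ and $1\le\rho\le\lambda$. Let $u_1,\dots,u_{K+1}$ and $v_0,\dots,v_{K+1}$ be vectors in a Euclidean space. Update $u_k,v_k$ for $k\in\mathbb N_K$ with step $a$, as $p_k,q_k$ are updated in (1). Then*
$$E:=\sum_{k=1}^K\big(\rho^{k-1}|u_k|^2+\mu\rho^k|v_k|^2\big)$$
*increases by at most $2aF+a^2G$, where*
$$\begin{aligned}
F&=\langle u_1,v_0\rangle+\sum_{k=1}^K(\rho^k-\rho^{k-1})\langle u_k,v_k\rangle-\rho^K\langle u_{K+1},v_K\rangle,\\
G&=(1+2\delta)\big(|v_0-v_1|^2-\rho|v_1|^2\big)+\delta\rho^{K-1}|u_{K+1}|^2+\beta\rho^K|v_{K+1}|^2-\rho^K|v_K-v_{K+1}|^2 .
\end{aligned}$$

*Proof.* All sums run over $k\in\mathbb N_K$. Put $c_k=u_k-u_{k+1}$ and $d_k=v_k-v_{k+1}$, and let $S_u=\sum\rho^{k-1}|c_k|^2$ and $S_v=\sum\rho^k|d_k|^2$. The increment of $u_k$ is $a(d_{k-1}-\delta ac_k)$, and that of $v_k$ is $\frac a\mu(c_k-\beta ad_k)$. So $\Delta E=2aX-a^2Y+a^2Z$, where
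$$\begin{aligned}
X&=\sum\big(\rho^{k-1}\langle u_k,d_{k-1}\rangle+\rho^k\langle v_k,c_k\rangle\big),\\
Y&=\sum\big(2\delta\rho^{k-1}\langle u_k,c_k\rangle+2\beta\rho^k\langle v_k,d_k\rangle\big),\\
Z&=\sum\big(\rho^{k-1}|d_{k-1}-\delta ac_k|^2+\mu^{-1}\rho^k|c_k-\beta ad_k|^2\big).
\end{aligned}$$
In $X$, the terms $\rho^{k-1}\langle u_k,v_{k-1}\rangle-\rho^k\langle u_{k+1},v_k\rangle$ telescope, which gives $X=F$.

For $Y$, use $2\langle u_k,c_k\rangle=|u_k|^2-|u_{k+1}|^2+|c_k|^2$ and the same identity for $v$. Summing by parts, with $\rho\ge1$, we obtain
$$Y\ge\delta\big(S_u-\rho^{K-1}|u_{K+1}|^2\big)+\beta\big(S_v+\rho|v_1|^2-\rho^K|v_{K+1}|^2\big).$$

For $Z$, Young's inequality and the bounds $\delta\le\frac14$, $\rho\le\lambda$ and $\beta\le2$ give, for any vectors $c,d$,
$$|d-\delta ac|^2\le(1+2\delta)|d|^2+\Big(1+\frac1{2\delta}\Big)\delta^2|c|^2\le(1+2\delta)|d|^2+\frac{3\delta}4|c|^2,$$
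$$\frac1\mu|c-\beta ad|^2\le\frac2\mu|c|^2+\frac{2\beta^2}\mu|d|^2\le\frac\delta{4\rho}|c|^2+\delta|d|^2 .$$
Since $\sum\rho^{k-1}|d_{k-1}|^2=S_v+|d_0|^2-\rho^K|d_K|^2$, it follows that
$$Z\le\delta S_u+\beta S_v+(1+2\delta)\big(|d_0|^2-\rho^K|d_K|^2\big).$$
Subtracting, and using $\beta\ge1+2\delta\ge1$, we get $Z-Y\le G$. $\square$

*Proof of Corollary 3.4.* Run copies $r=0,\dots,\lceil\log_2\sqrt n\rceil$ of the update (1), with $\delta=\frac14$, $\lambda=2m/n$ and $K=2\lfloor\Lambda\rfloor$. Then $\lambda^K\ge n^2$. Let $\eta_r=2^{-r}/3$, and let $s_t^{(r)}$ be the score of copy $r$. Predict the sign of $\sum_r\eta_rs_t^{(r)}$. On a mistake copy $r$ uses the step $\eta_ry_t$, and otherwise it uses the step zero. Hence $\sum_ra_t^{(r)}s_t^{(r)}\le0$ on every trial.

Let $M$ be the number of mistakes. Choose $r$ with $\gamma/2<2^{-r}\le\gamma$, and put $B=4^r\le4n$. Apply Proposition 3.2 to copy $r$ with the matrix $BV$. Apply it to every other copy with the zero matrix and norm bound zero. Add the inequalities, use $\sum_{r'}\eta_{r'}^2\le\frac43B\eta_r^2$, and divide by $B$:
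$$2\eta_r\gamma\big(M-L_\gamma(V)\big)\le65Km+48m+\tfrac73\eta_r^2M .$$
Since $\gamma/6<\eta_r\le\gamma/3$, this gives $M\le6(65K+48)m/\gamma^2+2L_\gamma(V)$. $\square$

For Theorem 5.5 we need a meeting of $b$ rows and $b$ columns that forces $\Omega(b^2)$ mistakes at margin $\Omega(1/\sqrt b)$. Let $\kappa=1/200$ and $b=2^d\ge2^{16}$. Index the rows, the columns and the coordinates of $f\in\{-1,1\}^b$ by $\mathbb F_2^d$. Define
$$\hat f(g)=\frac1b\sum_\xi f(\xi)(-1)^{g\cdot\xi},\qquad
\tau(g)=\begin{cases}\operatorname{sign}\hat f(g)&\text{if }|\hat f(g)|\ge\kappa/\sqrt b,\\0&\text{otherwise.}\end{cases}$$
Nature goes through $g\in\mathbb F_2^d$ in a fixed order. If $\tau(g)\ne0$, it presents the $b$ entries $(x,x+g)$, each with label $\tau(g)$. If $\tau(g)=0$, it presents nothing.

**Lemma A.2.** *If $f$ is uniform, then from any fixed states a local learner makes at least $b^2/100$ expected mistakes on these examples.*

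*Proof.* We first bound the entropy $\mathrm H(\tau)$ of the vector $\tau$ from below, by the selection argument of [20]. For fixed $\theta\in\{-1,0,1\}^b$, let
$$X_\theta=\sum_g\theta(g)\hat f(g)=\sum_\xi f(\xi)\hat\theta(\xi).$$
Parseval's identity gives $\sum_\xi\hat\theta(\xi)^2\le1$, so $\mathbb E\,e^{\zeta X_\theta}\le e^{\zeta^2/2}$ for all $\zeta$. By Jensen's inequality,
$$\zeta\,\mathbb E[X_\theta\mid\tau=\theta]\le\zeta^2/2-\log\Pr(\tau=\theta).$$
Averaging over $\theta$ gives $\zeta\,\mathbb EX_\tau\le\zeta^2/2+\mathrm H(\tau)$.

Each $b\hat f(g)$ is a sum of $b$ independent signs. Comparing its second and fourth moments gives $\mathbb E|\hat f(g)|\ge1/\sqrt{3b}$. Hence $\mathbb EX_\tau\ge(1/\sqrt3-\kappa)\sqrt b\ge\sqrt b/2$. Taking $\zeta=\sqrt b/2$, we conclude that $\mathrm H(\tau)\ge b/8$.

Let $\hat y(x,g)$ be the prediction that the states at the start of step $g$ give for the entry $(x,x+g)$. It is a function of the earlier coordinates of $\tau$. The entries of step $g$ share no row or column, so by locality $\hat y(x,g)$ is the actual prediction whenever the entry is presented.

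Let $\bar e$ be the average of $\Pr(\hat y(x,g)\ne\tau(g))$ over $x$ and $g$, and let $\phi(u)=u\log(2/u)-(1-u)\log(1-u)$. The chain rule, Fano's inequality and the concavity of $\phi$ give $\mathrm H(\tau)\le b\,\phi(\bar e)$. The function $\phi$ increases on $[0,\frac1{50}]$, and $\phi(\frac1{50})<0.112<\frac18$. Therefore $\bar e>\frac1{50}$.

Finally, the event $\tau(g)=0$ covers at most $\kappa\sqrt b+1$ values of $b\hat f(g)$, each of probability at most $1/\sqrt b$. Its probability is thus at most $\frac1{200}+\frac1{256}<\frac1{100}$. The expected number of mistakes is at least $b^2(\bar e-\frac1{100})\ge b^2/100$. $\square$

*Proof of Theorem 5.5.* The upper bound follows from Theorem 3.1, with the randomized rule and the parameters of Corollary 3.3.

For the lower bound, if $\kappa^2\ell\ge2^{16}$, let $b$ be the largest power of two not exceeding $\kappa^2\ell$. Otherwise let $b=1$. In both cases $b=\Omega(\ell)$. Form $m'=\lfloor m/b\rfloor$ row agents and $n'=\lfloor n/b\rfloor\ge n/\ell$ column agents, each of size $b$. Use the schedule of Lemma 5.2 with $r=\lfloor m'/n'\rfloor$ and $K=1+\lfloor\log n'/\log(r+1)\rfloor$. Its length is at least
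$$Krn'/2\ge Km'/4\ge Km/(8b).$$
Since $r+1\le4m/n\le(2m/n)^2$, we also have
$$K\ge\max\Big(1,\frac{\log(n/\ell)}{2\log(2m/n)}\Big)\ge\frac13\cdot\frac{\log(2m/\ell)}{\log(2m/n)} .\tag{3}$$

If $b=1$, the rank-one construction in Proposition 5.4 has margin $1$ and forces $\frac12$ expected mistake per meeting.

Otherwise, at each meeting present the examples of Lemma A.2 for $f=\sigma_z\sigma_{z'}$. To check the margin, give member $x$ of agent $z$ the unit vector $\big(b^{-1/2}\sigma_z(\xi)(-1)^{x\cdot\xi}\big)_\xi$, and give unused rows and columns the zero vector. Member $x$ of $z$ and member $x+g$ of $z'$ have inner product $\hat f(g)$. So the whole sequence has margin $\kappa/\sqrt b\ge1/\sqrt\ell$. By Lemmas 5.3 and A.2, each meeting forces at least $b^2/100$ expected mistakes, for every value of the seed.

In both cases the expected total is at least $Kmb/800$, and some fixed sequence forces at least this many. Together with (3) and $b=\Omega(\ell)$, this proves the lower bound. If $\ell\le m^{0.99}$, then $\log(2m/\ell)\ge0.01\log(2m)$, which gives the last claim. $\square$
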